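# A Global Folk Theorem for Gradual Learners: Equilibrium Selection via State Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a global folk theorem for decentralized reinforcement learning. Fix a finite game whose set of feasible and individually rational payoffs has nonempty interior, a vector $v$ in that set, and $\eta>0$. We construct a payoff-irrelevant public state with $O(\log(1/\eta))$ values and a strict equilibrium whose payoff is within $\eta$ of $v$. Patient independent learners that explore rarely and update their Q-values gradually converge to this equilibrium from random initial Q-values with probability at least $1-\eta$. Earlier folk theorems for such learners assume that they start near the equilibrium. Our result holds for any number of players and every policy learning rate below one, and it needs neither inertia nor weak acyclicity. The payoff set and the logarithmic number of states are optimal. In the opposite direction, appending an irrelevant random label to any state leaves its strict equilibria in place, yet in dominance-solvable games it drives the probability of learning the static equilibrium to one.

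## 1 Introduction

Two choices are made whenever reinforcement learners are deployed in a repeated game: the state on which they condition, and the speed at which they revise their policies. Neither changes the rewards. Both can change the equilibrium that is learned.

For rational players, the folk theorem says that almost any feasible and individually rational payoff can be an equilibrium payoff. One might hope that learning is more selective. An equilibrium built from elaborate threats could be locally stable and still have a negligible basin of attraction, because the agents would have to acquire all of its off-path behavior together. This matters for algorithmic collusion, where the main question is how likely collusion is.

Martucci, Meylahn, Arslan and Yüksel (2026) study this probability for Soft Decentralized Expected SARSA (SDES). After each batch of play, an agent moves its Q-values a fraction $\alpha$ of the way toward an estimate of its best-response Q-values. For a two-state abstraction of the Prisoner's Dilemma, they show that $\alpha$ changes the basin of the cooperative equilibrium through the relative sizes of the target Q-value differences. That basin never exceeds $3/4$. They ask how far the mechanism extends to larger games.

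In this paper, we determine which payoffs can be learned with probability close to one when the state abstraction may be chosen freely. The answer is the entire folk theorem set. The abstraction is a fixed finite automaton driven by the actions and by public randomness. It makes no payments and never observes a Q-table.

The construction relies on gradual adaptation. A soft update overwrites a row of the Q-table quickly if its target differences are large, and slowly if they are small. In the slow rows, the random initial policy therefore acts as a temporary commitment. We arrange the transitions so that this random policy punishes deviations for long enough to teach the agents a self-enforcing system of rewards and punishments.

Our second result goes the other way. In a dominance-solvable game, an independent random label appended to the state makes the basin of every collusive equilibrium vanish as the number of labels grows.

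### 1.1 Related Work

**Decentralized Learning and Basins of Attraction.** Decentralized Q-learning (Arslan and Yüksel, 2017) and SDES use inertia to reach some equilibrium of a weakly acyclic game. Meylahn (2025) computes selection probabilities for hard updates in symmetric two-player games, and Martucci et al. (2026) bound them for soft updates in their two-state example. We use the dynamics and the notion of basin from the latter paper. The observation that target Q-value differences decide which policy changes first is theirs.

**Folk Theorems for Learning.** The closest result is that of Ashkenazi-Golan et al. (2026). They show that Q-learning and gradient dynamics can approximate every feasible and individually rational payoff, provided that the agents start in a neighborhood of a suitable strict equilibrium. They leave the size of the basins open. Cartea et al. (2026) prove a folk theorem for smooth fictitious play in repeated potential games. We obtain the payoff set of Ashkenazi-Golan et al. from an uninformed start, with probability close to one. In exchange, we design the state, whereas they use a window of recent actions.

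**Algorithmic Collusion.** Following the simulations of Calvano et al. (2020), Bertrand et al. (2025) prove cooperation in the Prisoner's Dilemma for a shared, optimistically initialized Q-table. Possnig (2023) shows that the choice of state variables affects which equilibria are locally stable. Two recent papers study stochastic stability. Liu et al. (2026) obtain a positive long-run frequency of cooperation under one-period memory. Wang and Wu (2026) obtain max–min selection for belief-testing learners by designing their exploration rule. We hold the learning rule fixed.

**Steering and Implementation.** Monderer and Tennenholtz (2004) and Zhang et al. (2024) steer players with payments. Carissimo et al. (2025) steer Q-learners by choosing their states. They observe that a large random Q-table contains a row for every greedy action, and we use the same fact. Their recommender reads the Q-tables, and their evidence for convergence is computational. Our reward and punishment phases are the player-specific punishments of Fudenberg and Maskin (1986). Our use of small-probability incentives to obtain a chain of dominance arguments is in the spirit of Abreu and Matsushima (1992).

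### 1.2 Contributions

1. In Section 2, we construct a state abstraction for each target payoff. Its new component, the *scaffold*, turns random initial policies into punishments.
2. In Section 3, Theorem 8 shows that one strict equilibrium of this abstraction has a basin of at least $1-\eta$. This holds for the idealized soft dynamics and for sample-based SDES.
3. Proposition 9 shows that no other payoffs are possible and that order $\log(1/\eta)$ states are needed.
4. Theorem 10 shows that irrelevant random labels select the static equilibrium in dominance-solvable games.

## 2 Setting

We introduce the notation (Section 2.1), the environment used in the main theorem (Section 2.2), and the sample-based algorithm (Section 2.3).

### 2.1 Notation and Definitions

**Definition 1 (Stage Game).** There are $N\ge2$ players. Player $j$ has a finite action set $A_j$ with $|A_j|\ge2$ and a payoff function $u_j:A\to[0,1]$, where $A=\prod_jA_j$. The pure minmax value of player $j$ and the folk theorem set are
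$$\underline u_j=\min_{a_{-j}}\max_{a_j}u_j(a),\qquad \mathcal F=\{v\in\operatorname{conv}u(A):v_j\ge\underline u_j\text{ for all }j\}.$$

We fix profiles $m^j$ with $u_j(m^j)=\max_{a_j}u_j(a_j,m^j_{-j})=\underline u_j$, and profiles $f^j$ that maximize $u_j$. The following assumption is the usual full-dimensionality condition. Every Prisoner's Dilemma satisfies it.

**Assumption 2.** The set $\mathcal F$ has nonempty interior in $\mathbb R^N$.

**Definition 3 (State Abstraction).** A state abstraction consists of a finite set $\mathcal S$ of public states, a transition kernel $p(s'\mid s,a)$, and an initial distribution $\mu$. The reward of player $j$ is $u_j(a)$ in every state.

The discount factor is $\gamma\in[0,1)$, and we write $\delta=1-\gamma$. All values and Q-values are multiplied by $\delta$, so that they are on the scale of stage payoffs. Distances are in the maximum norm.

A *base policy* is a map $g_j:\mathcal S\to A_j$. Its $\epsilon$-greedy policy plays a uniformly random action with probability $\epsilon$, and plays $g_j(s)$ otherwise. For a table $q$ on $\mathcal S\times A_j$, put
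$$\mathcal Mq(s)=(1-\epsilon)\max_aq(s,a)+\frac{\epsilon}{|A_j|}\sum_aq(s,a).$$

**Definition 4 (Targets and Equilibria).** The *target* of player $j$ at a base profile $g$ is the unique solution $q_j^g$ of
$$q(s,a_j)=\mathbb E\Big[\delta u_j(a)+\gamma\sum_{s'}p(s'\mid s,a)\,\mathcal Mq(s')\Big],\tag{1}$$
where $a_{-j}$ is drawn from the opponents' $\epsilon$-greedy policies. The profile $g$ is an *$\epsilon$-greedy Nash equilibrium* ($\epsilon$-NE) if $g_j(s)$ maximizes $q_j^g(s,\cdot)$ for all $j$ and $s$. It is *strict* if all these maximizers are unique.

The right side of (1) is a $\gamma$-contraction, and its fixed point has entries in $[0,1]$. At an $\epsilon$-NE, the value of player $j$ is $\mathcal Mq_j^g$, and no other $\epsilon$-greedy policy does better from any state.

**Definition 5 (Soft Dynamics; Martucci et al., 2026).** The entries of the tables $q_j^0$ are independent and uniform on $[-1,1]$. Let $g^t$ be the greedy profile of the tables at time $t$, with a fixed tie-breaking rule. At step $t\ge1$, each player independently keeps its table with probability $\lambda$, and otherwise sets
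$$q_j^t=(1-\alpha)q_j^{t-1}+\alpha\,q_j^{g^{t-1}}.$$
Here $\alpha$ is the policy learning rate and $\lambda$ is the inertia.

**Definition 6 (Basin of Attraction).** For a strict $\epsilon$-NE $g$, let $\operatorname{BoA}(g)=\lim_{t\to\infty}\mathbb P(g^t=g)$.

The soft dynamics never leave a strict $\epsilon$-NE. Hence $\operatorname{BoA}(g)$ is also the probability that $g^t=g$ for all large $t$.

### 2.2 Environment

Fix $v\in\mathcal F$ and $\eta\in(0,1)$. By Assumption 2, there are interior points $x^1,\dots,x^N$ of $\mathcal F$ within $\eta/2$ of $v$, and a number $c\in(0,1]$, such that for all $i,j$,
$$x^i_j\ge\underline u_j+c,\qquad |x^i_j-u_j(m^i)|\ge c,\qquad x^i_j\ge x^j_j+c\ \text{ if }i\ne j.\tag{2}$$
To obtain $x^i$, take a common interior point near $v$, lower its $i$th coordinate slightly, and perturb. Since $x^i$ is interior, it is the mean payoff of a lottery $\xi^i$ on $A$ with full support. Set
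$$\rho=\frac1{4|A|},\quad \tau=\frac{\rho c}2,\quad L=\frac4c,\quad H=\frac{24NL}c,\quad M=\Big\lceil16|A|\ln\frac{3N^2}\eta\Big\rceil .$$

For each player $i$ there are three groups of states. Each state $s$ has a prescribed action profile $g^*(s)$.

| Group | States | Prescribed profile |
|---|---|---|
| Reward phase $R_i$ | $(i,a)$ for $a\in A$ | $a$ |
| Punishments | $P_i^1$ (long) and $P_i^2$ (short) | $m^i$ |
| Scaffold $Z_i$ | $M$ *free states* and $M$ *traps* | $d^i$ |

We set $d^i_j=m^i_j$ if $j=i$ or $u_j(m^i)>x^i_j$. Otherwise $d^i_j$ is any action other than $m^i_j$. We say that player $j$ *prefers* $P_i^1$ if $u_j(m^i)>x^i_j$, and prefers $P_i^2$ otherwise.

To *enter* $R_i$ is to move to $(i,a)$ with $a$ drawn from $\xi^i$. To *enter* $Z_i$ is to move to a uniformly random trap of $Z_i$ with probability $\tau$, and to a uniformly random free state of $Z_i$ otherwise. Play starts by entering $R_1$.

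In each period, a player $J$ is drawn uniformly after the actions are chosen. The *audit fails* if $a_J\ne g^*_J(s)$, and it *passes* otherwise. For $\delta\le1/H$, the transitions are as follows.

1. **In $R_i$.** If the audit fails, enter $Z_J$. Otherwise enter $R_i$ again.
2. **In $P_i^k$.** If the audit fails and $J\ne i$, enter $Z_J$. If it fails and $J=i$, stay. If it passes, enter $R_i$ with probability $kL\delta$, and stay otherwise.
3. **In a free state of $Z_i$.** Make an *ordinary move*, defined as follows. With probability $1-H\delta$, enter $Z_i$ again. With probability $H\delta$, go to $P_i^1$ or $P_i^2$: to the one that $J$ prefers if the audit passes, and to the other if it fails.
4. **In a trap of $Z_i$.** If $a_{-i}=m^i_{-i}$, the trap *holds*: stay with probability $1-\delta$, and make an ordinary move with probability $\delta$. If $a_{-i}\ne m^i_{-i}$, make an ordinary move.

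The learners see only the index of the state. They are not told $g^*$.

### 2.3 Algorithm

SDES replaces the exact target in Definition 5 by an estimate. During batch $t$, which lasts $K_t$ periods, the players follow the $\epsilon$-greedy policies of $g^{t-1}$. Each runs Expected SARSA on a copy of its table, using only the state, its own action and its own reward. The step sizes restart in every batch. The resulting table has entries in $[-1,1]$ and serves as the target. We use one property of this procedure.

**Lemma 7 (Within-batch concentration; Martucci et al., 2026, Appendix B.1).** *Suppose that $\epsilon\in(0,1)$ and that every state can be reached from every state under some sequence of action profiles. For all $\zeta,\beta>0$ there is a batch length beyond which a player's estimate is within $\zeta$ of $q_j^g$ with probability at least $1-\beta$. This length is uniform over the initial state, the profile $g$, and the initial tables with entries in $[-1,1]$.*

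## 3 Results

There are three results.

- **Global folk theorem (Theorem 8):** every payoff in $\mathcal F$ is approximated by an equilibrium whose basin is close to one.
- **Sharpness (Proposition 9):** the payoff set and the dependence of the number of states on $\eta$ cannot be improved.
- **Irrelevant labels (Theorem 10):** a refinement of the state reverses the selection.

### Global Folk Theorem

**Theorem 8 (Global folk theorem).** *Let Assumption 2 hold, and fix $v\in\mathcal F$ and $\eta\in(0,1)$. The abstraction of Section 2.2 has at most $33N|A|\ln(3N^2/\eta)$ states. For all $\bar\alpha,\bar\lambda\in(0,1)$ there are $\bar\gamma<1$ and $C<\infty$ such that the following hold whenever*
$$\gamma\in[\bar\gamma,1),\qquad 0\le\epsilon\le(1-\gamma)^4,\qquad 0<\alpha\le\bar\alpha,\qquad 0\le\lambda\le\bar\lambda .$$

*(i) The profile $g^*$ is a strict $\epsilon$-NE. Its discounted payoff from $\mu$ is within $\eta$ of $v$. So is its expected long-run average payoff from every state.*

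*(ii) $\operatorname{BoA}(g^*)\ge1-\eta$. More precisely, with probability at least $1-\eta$, we have $g^t=g^*$ on the reward phases for all $t\ge C/\alpha$, and on all of $\mathcal S$ for all large $t$.*

*(iii) If $\epsilon>0$, there is a deterministic sequence $(\bar K_t)$ such that the same event has probability at least $1-\eta$ under SDES with any batch sizes $K_t\ge\bar K_t$.*

*Proof sketch.* The full proof is in Appendix A.1. Learning passes through three stages.

*The initial policy punishes.* With high probability, the opponents of player $i$ happen to minmax $i$ at a fixed fraction of the traps of $Z_i$. Player $i$ cannot avoid these traps or release them, so $Z_i$ is worth only $\underline u_i+O(\delta)$ to $i$. Any other player $j$ can release every trap and exploit the random play at the free states, so $Z_i$ is worth a constant more than $\underline u_j$ to $j$. Conformity in the reward phases therefore has a target advantage of order one, whatever the others do there.

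*The reward and punishment phases are learned first.* Once the reward phases are learned, the punishers also have an advantage of order one for conforming. Both are learned in a number of steps that does not depend on $\gamma$. The targets that work against the useful initial actions in the scaffolds have differences of order $\delta$. Since $\alpha<1$, those actions survive for that many steps when $\delta$ is small.

*The scaffolds are learned last.* Whatever is later played in $Z_i$, player $i$ is either minmaxed there or passed on quickly to a punishment. The reward and punishment phases are therefore self-enforcing. The choice between the long and the short punishment then teaches the prescribed actions inside the scaffolds.

### Sharpness

For a profile $a^\circ\in A$, let $g^\circ$ be the base profile that plays $a^\circ$ in every state.

**Proposition 9 (Sharpness).** *Consider any state abstraction and any $\gamma\in[0,1)$.*

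*(i) From every state, the value of an $\epsilon$-NE lies in $\operatorname{conv}u(A)$ and gives player $j$ at least $\underline u_j-N\epsilon$.*

*(ii) Suppose that $a^\circ$ is a strict equilibrium of the stage game. For $\epsilon$ below a threshold that depends only on the stage game, $g^\circ$ is a strict $\epsilon$-NE and $\operatorname{BoA}(g^\circ)\ge|A|^{-|\mathcal S|}$. Hence another equilibrium can have a basin of at least $1-\eta$ only if $|\mathcal S|\ge\ln(1/\eta)/\ln|A|$.*

*Proof.* (i) The value is an average of stage payoffs. A myopic best reply to the opponents' base actions earns at least $\underline u_j$ in every period in which nobody explores. Such a period has probability at least $1-N\epsilon$.

(ii) Against $g^\circ$, continuation values do not depend on the state. Target differences are then $\delta$ times differences of expected stage payoffs, which favor $a^\circ$ for small $\epsilon$. Finally, $\mathbb P(g^0=g^\circ)=|A|^{-|\mathcal S|}$. ∎

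Thus, under Assumption 2, $\mathcal F$ is exactly the set of limits of equilibrium payoffs along which the basin tends to one and exploration vanishes.

### Irrelevant Labels

The *$m$-fold refinement* of an abstraction has states $(s,l)\in\mathcal S\times\{1,\dots,m\}$. The first coordinate moves as before. The label $l$ is drawn uniformly and independently in every period.

**Theorem 10 (Irrelevant labels).** *Suppose that iterated elimination of actions strictly dominated by pure actions leaves a single profile $a^\circ$. There is $\epsilon_0>0$, depending only on the stage game, with the following property. Fix any abstraction and any $\epsilon\in[0,\epsilon_0]$, $\gamma\in[0,1)$, $\alpha\in(0,1)$ and $\lambda\in[0,1)$. Every strict $\epsilon$-NE remains a strict $\epsilon$-NE of the $m$-fold refinement, with the same target Q-values. Nevertheless, in the refinement, $\operatorname{BoA}(g^\circ)\to1$ as $m\to\infty$.*

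The proof is in Appendix A.2. Averaging over the labels makes all continuation values nearly equal, so each state learns the one-shot game.

## 4 Discussion

Theorem 8 shows that convergence from a random start does not refine the folk theorem unless the state is restricted. A prediction about the payoffs of these learners must use information about their state abstraction.

*Policy learning rate and Q-value differences:* Martucci et al. (2026) suggest that target Q-value differences govern selection beyond their example. Our proof uses this mechanism in every game that satisfies Assumption 2. Differences of order $1$ and of order $\delta$ fix the order in which states are learned, and any $\alpha<1$ separates the two scales once $\gamma$ is close enough to one. Theorem 10 shows that the differences at an equilibrium alone do not determine its basin.

*Initialization:* The proof uses randomness only in the scaffold rows. The reward and punishment phases occur once, and their rows may be initialized arbitrarily in $[-1,1]$, for instance to favor defection. The result does not come from offering many copies of an equilibrium until one is initialized correctly.

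*Implications for algorithmic collusion:* A common data feed that summarizes past prices is a state abstraction. In this model, a suitable feed makes independent learners collude with probability close to one, with any individually rational division of profits. The feed needs no payments and no explicit recommendations. Theorem 10 suggests a countermeasure for tabular learners in dominance-solvable markets: append noise to the state.

*Limitations.* The abstraction depends on the payoffs and on $\gamma$, and it uses public randomization. The theorem does not compute basins for a given state space such as one-period memory. The threshold $\bar\gamma$ from the proof is very close to one, and exploration must be small relative to $1-\gamma$. Hard updates ($\alpha=1$) and Q-learning without batches are not covered.

## 5 Conclusion

Under a suitable state abstraction, gradual decentralized learners approximately reach any feasible and individually rational payoff from a random start, with probability close to one. The number of states needed is logarithmic in the failure probability. It remains open whether the same holds for deterministic abstractions with bounded recall, and for online Q-learning.

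## Appendix A. Proofs

### A.1 Proof of Theorem 8

The number of states is $N(|A|+2+2M)$. This is at most $33N|A|\ln(3N^2/\eta)$, because $|A|\ge4$ and $\ln(3N^2/\eta)>2$.

Part A estimates the targets without exploration. Part B follows the dynamics. Throughout, $\delta$ is small in terms of the stage game, $v$, $\eta$, $\bar\alpha$ and $\bar\lambda$. In particular $\gamma\ge1/2$. Constants in $O(\cdot)$ depend only on the stage game, $v$ and $\eta$.

We divide the pairs $(j,s)$ of a player and a state into five classes, in the order in which they will be learned.

- $\mathcal C_1$: $s$ is in a reward phase.
- $\mathcal C_2$: $s=P_i^k$ with $i\ne j$.
- $\mathcal C_3$: $s=P_j^k$.
- $\mathcal C_4$: $s\in Z_j$.
- $\mathcal C_5$: $s\in Z_i$ with $i\ne j$.

A profile $g$ *conforms* on a class if $g_j(s)=g^*_j(s)$ for all pairs in it. We call $g$ *intact* if, for every $i$,

- at least $\rho M$ traps $s\in Z_i$ have $g_{-i}(s)=m^i_{-i}$, and
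- for every $j\ne i$, at least $\rho M$ free states $s\in Z_i$ have $g(s)=f^j$.

The *margin* of an action $a$ at $s$ in a table $q$ is $q(s,a)-\max_{a'\ne a}q(s,a')$.

#### Part A: Targets without exploration

Fix a profile $g$ and a player $j$, and let $\epsilon=0$. Write $Q=q_j^g$ and $V(s)=\max_aQ(s,a)$. These are the optimal values of $j$ against $g_{-j}$. Let $V(R_i)$ and $V(Z_i)$ be the expectations of $V$ on entering $R_i$ and $Z_i$. Let $\Delta(s)$ be the margin of $g_j^*(s)$ in $Q$. We begin with four observations.

*Lower bounds.* Myopic best replies show that $\underline u_j\le V\le1$. Suppose that, under some strategy of $j$, play reaches a continuation worth at least $y\in[0,1]$ after a random number $T$ of periods. Payoffs are nonnegative and $\gamma^T\ge1-\delta T$, so the starting value is at least
$$y-\delta\,\mathbb ET.\tag{3}$$

*Incentives on $\mathcal C_1\cup\mathcal C_2$.* At these pairs, the action of $j$ affects the transition only when $J=j$. Put $V^+(s)=V(R_i)$ for $s\in R_i$, and $V^+(s)=V(s)$ for $s=P_i^k$. Passing the audit yields $V^+(s)+O(\delta)$, and failing it yields $V(Z_j)$. Hence
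$$\Delta(s)\ge\frac\gamma N\big(V^+(s)-V(Z_j)\big)-O(\delta).\tag{4}$$

*Values under conformity.* If $g$ conforms on $\mathcal C_1$, then $V(R_i)\ge x^i_j$ for every $i$. Suppose also that $i\ne j$ and that all players other than $i$ and $j$ conform at $P_i^k$. If $j$ conforms there, the audit passes with probability at least $1/2$, and play enters $R_i$ in expected time at most $2/(L\delta)$. By (3),
$$V(P_i^k)\ge x^i_j-2/L=x^i_j-c/2.\tag{5}$$

*Scaffold equations.* Let $s\in Z_i$, and let $u$ be the stage payoff of an action $a$ of player $j$ at $s$. The expected value after an ordinary move is
$$E(s,a)=(1-H\delta)V(Z_i)+H\delta X(s,a),$$
where $X(s,a)$ is a weighted average of $V(P_i^1)$ and $V(P_i^2)$. Then
$$Q(s,a)=\begin{cases}\delta u+\gamma(1-\delta)V(s)+\gamma\delta E(s,a)&\text{if $s$ is a trap that holds under $a$,}\\ \delta u+\gamma E(s,a)&\text{otherwise.}\end{cases}\tag{6}$$
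Since $1-\gamma(1-\delta)=\delta(1+\gamma)$, in the first case we have
$$V(s)\ge\frac{u+\gamma E(s,a)}{1+\gamma},\quad\text{with equality if $a$ is optimal.}\tag{7}$$

**Lemma 11 (Slow erosion).** *At a free state, every action has margin at least $-(H+1)\delta$ in $Q$. The same bound holds for the action $m^i_j$ at a trap $s\in Z_i$, provided that $j\ne i$ and $g_{-i}(s)=m^i_{-i}$.*

*Proof.* At a free state, a change of action changes $\delta u$ by at most $\delta$ and $E$ by at most $H\delta$. At the trap, (6) gives $Q(s,m^i_j)\ge\gamma(1-\delta)V(s)\ge V(s)-2\delta$. ∎

Set $b=\rho c/(2+2H)$ and $\kappa=b/(2N)$. These constants do not depend on $\gamma$.

**Lemma 12 (Values of intact scaffolds).** *If $g$ is intact, then $V(Z_j)\le\underline u_j+O(\delta)$, and $V(Z_i)\ge\underline u_j+b$ for $i\ne j$.*

*Proof.* Let $W=V(Z_j)$. On $Z_j$ we have $E\le W+H\delta$. A trap with $g_{-j}(s)=m^j_{-j}$ holds under every action of $j$ and pays at most $\underline u_j$. At such a trap, (7) gives
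$$V(s)\le\frac{\underline u_j+\gamma W}{1+\gamma}+H\delta\le W-\frac{W-\underline u_j}2+H\delta .$$
At all other states of $Z_j$, (6) gives $V(s)\le W+(H+1)\delta$. Traps of the first kind have entry probability at least $\tau\rho$. Averaging yields $\tau\rho(W-\underline u_j)/2\le(H+1)\delta$, which is the first claim.

Now let $W=V(Z_i)$ with $i\ne j$. Let $j$ play a myopic best reply at the free states of $Z_i$, and an action other than $m^i_j$ at its traps. Then no trap holds. Every free state pays at least $\underline u_j$, and a fraction at least $\rho$ of them pay $u_j(f^j)\ge\underline u_j+c$. The mean stage payoff on entering $Z_i$ is thus at least $(1-\tau)(\underline u_j+\rho c)\ge\underline u_j+\rho c/2$. Since $X\ge\underline u_j$, (6) gives
$$W-\underline u_j\ge\delta\rho c/2+\gamma(1-H\delta)(W-\underline u_j).$$
Therefore $W-\underline u_j\ge\rho c/(2+2\gamma H)\ge b$. ∎

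**Lemma 13 (Teaching).** *If $g$ is intact, then $\Delta(s)\ge\kappa$ for $(j,s)\in\mathcal C_1$. If $g$ also conforms on $\mathcal C_1$, then $\Delta(s)\ge\kappa$ for $(j,s)\in\mathcal C_2$.*

*Proof.* By (4) and Lemma 12, it suffices to show that $V^+(s)\ge\underline u_j+b-O(\delta)$. Let $j$ play the prescribed actions.

Consider $R_i$. If all opponents conform throughout $R_i$, then $V(R_i)\ge x^i_j\ge\underline u_j+b$. Otherwise some opponent fails the audit with probability at least $\min_a\xi^i(a)/N$ in each period. Play then enters some $Z_J$ with $J\ne j$ in expected time $O(1)$. Lemma 12 and (3) give the bound.

Consider $P_i^k$ with $i\ne j$, and suppose that $g$ conforms on $\mathcal C_1$. If all players other than $i$ and $j$ conform at $P_i^k$, then (5) gives the bound, since $b\le c/2$. Otherwise play leaves $P_i^k$ in expected time at most $N$. It enters either $R_i$ or some $Z_J$ with $J\ne j$, and each is worth at least $\underline u_j+b$. Again (3) applies. ∎

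The next lemma does not require $g$ to be intact.

**Lemma 14 (Ceiling).** *Fix $i$ and let $z=\max_kV(P_i^k)$. Suppose that, against $g_{-j}$, the stage payoff of $j$ is at most $h$ whenever a trap of $Z_i$ holds. Then $V(Z_i)\le\max\{h,\,z+1/H\}$.*

*Proof.* Suppose that $W=V(Z_i)$ exceeds both numbers. Then $E(s,a)\le W-H\delta(W-z)<W-\delta$ throughout $Z_i$. Take an optimal action at any $s\in Z_i$. If $s$ holds under this action, then $V(s)<W$ by (7). If not, then $V(s)<W$ by (6). This is impossible, since $W$ is an average of these values. ∎

**Lemma 15 (Self-enforcement).** *Let $r\in\{2,3,4\}$. If $g$ conforms on $\mathcal C_1\cup\dots\cup\mathcal C_r$, then $\Delta(s)\ge2\delta^2$ for all $(j,s)\in\mathcal C_1\cup\dots\cup\mathcal C_{r+1}$.*

*Proof.* *Step 1: $r=2$.* Put $y=V(R_j)$, so that $y\ge x^j_j\ge\underline u_j+c$. At $P_j^k$, repeating an action with stage payoff $u\le\underline u_j$ and exit probability $e$ is worth
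$$y-\frac{\delta(y-u)}{\delta+\gamma e}.$$
The prescribed action maximizes both $u$ and $e$. Hence it is optimal, and
$$V(P_j^k)=y-\frac{y-\underline u_j}{1+\gamma kL}\le y-\frac c{3L}.$$
Any other action lowers $e$ by $kL\delta/N$. Therefore $\Delta(P_j^k)\ge\gamma c\delta/(3N)\ge2\delta^2$, which settles $\mathcal C_3$.

Apply Lemma 14 with $i=j$ and $h=\underline u_j\le z$. It gives
$$V(Z_j)\le y-\frac c{3L}+\frac1H\le y-\frac c{4L}.$$
By (4), $\Delta\ge\gamma c/(4NL)-O(\delta)\ge2\delta^2$ on $R_j$. Conforming is thus optimal throughout $R_j$, and $y=x^j_j$.

For $i\ne j$, (2) and (5) give $V(R_i)\ge y$ and $V(P_i^k)\ge y$. So (4) gives the same bound on $\Delta$ at these states. This settles $\mathcal C_1$ and $\mathcal C_2$, and shows that $V(R_i)=x^i_j$ for all $i$.

*Step 2: $r=3$.* All opponents now conform at all punishment states, and by Step 1 conforming is optimal there for $j$. Hence, for every $i$,
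$$V(P_i^k)=x^i_j-\frac{x^i_j-u_j(m^i)}{1+\gamma kL},\qquad |V(P_i^k)-x^i_j|\le\frac c2.\tag{8}$$
Since $\gamma L\ge1$, the punishment that $j$ prefers is worth at least
$$\frac{c\gamma L}{(1+\gamma L)(1+2\gamma L)}\ge\frac c{6L}$$
more than the other one. Player $j$ is audited with probability $1/N$. So for every $s\in Z_i$ and $a\ne d^i_j$,
$$\gamma E(s,d^i_j)-\gamma E(s,a)\ge\frac{\gamma H\delta c}{6NL}\ge2\delta.\tag{9}$$

If no action of $j$ makes $s$ hold, then (6) and (9) give $\Delta(s)\ge\delta$. The only other possibility in $\mathcal C_4$ is a trap of $Z_j$ with $g_{-j}(s)=m^j_{-j}$. It holds under every action of $j$, and $d^j_j=m^j_j$ maximizes the stage payoff. Then (6) and (9) give $\Delta(s)\ge2\delta^2$. This settles $\mathcal C_4$.

*Step 3: $r=4$.* Let $i\ne j$. Player $i$ now plays $m^i_i$ throughout $Z_i$, so the profile is $m^i$ whenever a trap of $Z_i$ holds. By Step 2, it remains to treat a trap $s\in Z_i$ that holds exactly when $j$ plays $m^i_j$. Write $u=u_j(m^i)$ and $E=E(s,m^i_j)$. By (2), there are two cases.

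Suppose that $u\ge x^i_j+c$, so that $d^i_j=m^i_j$. By (8), $V(P_i^k)+1/H\le u$ for both $k$. Lemma 14 gives $V(Z_i)\le u$, and hence $E\le u$. Then (7) gives $V(s)\ge E$, and (6) gives $Q(s,m^i_j)\ge\gamma E$. By (9), every other action has a Q-value of at most $\gamma E-\delta$. Thus $\Delta(s)\ge\delta$.

Suppose instead that $u\le x^i_j-c$, so that $d^i_j\ne m^i_j$. By playing $d^i_j$ throughout $Z_i$, player $j$ reaches a punishment state in expected time $1/(H\delta)$. By (3) and (8),
$$V(s)\ge x^i_j-c/2-1/H\ge u+c/4 .$$
By (9), we also have $V(s)\ge Q(s,d^i_j)\ge\gamma E+2\delta\ge E$. Therefore (6) gives
$$Q(s,m^i_j)\le\delta u+\gamma V(s)\le V(s)-c\delta/4 .$$
By (9), $d^i_j$ beats every remaining action by at least $\delta$. Hence $d^i_j$ is optimal, and $\Delta(s)\ge c\delta/4\ge2\delta^2$. ∎

#### Part B: Across batches

*Step B1: exploration and estimation error.* Let $\epsilon\le\delta^4$. The operator in (1) moves the table $Q$ of Part A by at most $N\epsilon$. The opponents' exploration contributes $(N-1)\epsilon$, and $\mathcal M$ contributes $\epsilon$. By contraction, $\|q_j^g-Q\|\le N\epsilon/\delta\le N\delta^3$.

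Call a table *admissible* for $j$ at $g$ if its entries lie in $[-1,1]$ and it is within $\delta^3$ of $q_j^g$. Its margins differ from those of $Q$ by at most $2(N+1)\delta^3\le\delta^2$. So Lemmas 11, 13 and 15 hold for admissible tables with the bounds $-(H+2)\delta$, $\kappa/2$ and $\delta^2$, respectively. In particular, Lemma 15 with $r=4$ shows that $g^*$ is a strict $\epsilon$-NE.

*Step B2: two events of high probability.* Say that a state is *seeded* with a profile $a$ if, for every $j$, the action $a_j$ has margin at least $\sigma$ there in $q_j^0$. As $\sigma\to0$, this event has probability tending to $1/|A|$. Fix $\sigma>0$ such that its probability is at least $2\rho$.

Let $\Omega_1$ be the event that each $Z_i$ has at least $\rho M$ traps seeded with $m^i$ and, for each $j\ne i$, at least $\rho M$ free states seeded with $f^j$. There are $N^2$ binomial counts, each with mean at least $2\rho M$. The Chernoff bound gives
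$$\mathbb P(\Omega_1^c)\le N^2e^{-\rho M/4}\le\eta/3 .$$

Next, set
$$n=\Big\lceil\frac{\ln(6/\kappa)}\alpha\Big\rceil,\qquad T=\Big\lceil\frac{6Nn}{\eta(1-\bar\lambda)}\Big\rceil,\qquad C=\frac{6N(1+\ln(6/\kappa))}{\eta(1-\bar\lambda)}+1 .$$
Then $\alpha T\le C$. Let $\Omega_2$ be the event that every player updates at least $n$ times in steps $1,\dots,T$, at least $n$ times in steps $T+1,\dots,2T$, and infinitely often. The mean waiting time for $n$ updates is $n/(1-\lambda)$. Markov's inequality and a union bound give $\mathbb P(\Omega_2^c)\le\eta/3$.

Finally, $\ln(1-\alpha)\ge-\alpha/(1-\bar\alpha)$, so
$$(1-\alpha)^{2T}\ge w:=e^{-2C/(1-\bar\alpha)}.$$
The number $w$ does not depend on $\gamma$. We take $\delta$ so small that $w\sigma>(H+2)\delta$. This is where $\bar\alpha<1$ is needed.

*Step B3: convergence.* Suppose that $\Omega_1\cap\Omega_2$ occurs and that every update at step $t$ uses a table that is admissible at $g^{t-1}$. The margin is concave in the table. So, after an update, it is at least $1-\alpha$ times the old margin plus $\alpha$ times the margin in the target.

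Consider the states counted in $\Omega_1$. We follow the seeded actions of all players at the free states, and of the players $j\ne i$ at the traps of $Z_i$. Suppose that these actions are greedy at all times before some $t\le2T$. Then Lemma 11 applies to all updates up to step $t$. Their margins at time $t$ are therefore at least $w\sigma-(H+2)\delta>0$. By induction, $g^t$ is intact for all $t\le2T$.

Every margin is at least $-2$, and $(1-\alpha)^n\le\kappa/6$. After $n$ or more successive updates toward targets with margin at least $\kappa/2$, a margin is therefore at least
$$-\frac\kappa3+\Big(1-\frac\kappa6\Big)\frac\kappa2>0 .$$
The first part of Lemma 13 now shows that $g^t$ conforms on $\mathcal C_1$ for $T\le t\le2T$. The second part then shows that $g^{2T}$ conforms on $\mathcal C_2$.

Suppose that $g^t$ conforms on $\mathcal C_1\cup\dots\cup\mathcal C_r$ for some $r\in\{2,3,4\}$. By Lemma 15, the next update preserves this, so it holds forever. By the same lemma, all later targets give the prescribed actions on $\mathcal C_{r+1}$ a margin of at least $\delta^2$. Every player updates infinitely often, so the profile eventually conforms on $\mathcal C_{r+1}$ and continues to do so. Taking $r=2,3,4$ in turn gives $g^t=g^*$ for all large $t$. Moreover, $g^t$ conforms on $\mathcal C_1$ for all $t\ge T$, and $T\le C/\alpha$.

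Exact targets are admissible. This proves (ii), with failure probability at most $2\eta/3$.

*Step B4: finite batches.* From a reward phase, a deviation by any player $j$ can lead to any state of $Z_j$. From any state of $Z_j$, both $P_j^1$ and $P_j^2$ can be reached, and from these all of $R_j$. So Lemma 7 applies when $\epsilon>0$.

Choose $\bar K_t$ from that lemma with $\zeta=\delta^3$ and $\beta=2^{-t}\eta/(3N)$. With probability at least $1-\eta/3$, all estimates in all batches are admissible. Step B3 then proves (iii).

*Step B5: payoffs.* Without exploration, $g^*$ stays in $R_1$ and has discounted payoff $x^1$. The probability that someone explores in periods $0,\dots,t$ is at most $N\epsilon(t+1)$. So exploration changes the discounted payoff by at most $N\epsilon/\delta$.

An expected long-run average payoff is the mean stage payoff under some stationary distribution $\nu$ of the state. Under $g^*$, an audit fails with probability at most $\epsilon$. We balance two flows.

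- The flow into the union of the scaffolds is at most $\epsilon$. From each scaffold state, play leaves this union with probability at least $H\delta^2$.
- The flow out of the union of the reward phases is at most $\epsilon$. From each punishment state, play enters this union with probability at least $(1-\epsilon)L\delta$.

Hence $\nu$ gives mass $O(\delta^2)$ to the scaffolds and punishments. Every transition to a state of $R_i$ uses the lottery $\xi^i$, so $\nu$ restricted to $R_i$ is proportional to $\xi^i$. The average payoff is therefore within $O(\delta^2)$ of a convex combination of $x^1,\dots,x^N$. All these points are within $\eta/2$ of $v$. Together with Step B1, this proves (i). ∎

### A.2 Proof of Theorem 10

If a profile ignores the label, its original targets solve (1) in the refinement. This proves the first claim.

Let $\bar u_j(a_j,a_{-j})$ be the expected stage payoff when the opponents explore around the base actions $a_{-j}$. Fix an order of elimination. Choose $\epsilon_0,\theta>0$ such that, for $\epsilon\le\epsilon_0$, every domination in this order holds for $\bar u$ with a gap of at least $\theta$. Following a chain of dominating actions shows that $a_j^\circ$ beats every other action by at least $\theta$ against $a^\circ_{-j}$.

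*Step 1: nearly constant continuation values.* Suppose that, for every $s$, the empirical distribution of $g(s,l)$ over the labels is within total variation distance $\zeta$ of one distribution $\varphi$ on $A$. Let $W(s)$ be the average over $l$ of $\mathcal Mq_j^g(s,l)$. By (1), $W$ is the fixed point of a $\gamma$-contraction on $\mathbb R^{\mathcal S}$. This contraction moves the constant function
$$\bar w=\mathbb E_{a\sim\varphi}\big[\mathcal M\bar u_j(\cdot,a_{-j})\big]$$
by at most $\delta\zeta$. Hence $\|W-\bar w\|\le\zeta$, and
$$\big|q_j^g((s,l),a_j)-\delta\bar u_j(a_j,g_{-j}(s,l))-\gamma\bar w\big|\le\zeta.\tag{10}$$

*Step 2: comparison with the one-shot game.* Condition on the update times. Almost surely, every player updates infinitely often. At each refined state, run a reference process with the same initial rows and the same update times. Its target is $\delta\bar u_j(\cdot,a_{-j})$, where $a$ is its own current greedy profile. These processes are independent and identically distributed across the refined states.

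Once the opponents use only surviving actions, the Q-value of the next eliminated action eventually falls below that of its dominating action and stays there. The initial rows are bounded. So there is a time $T$, independent of $m$ and of the initial rows, at which every reference process plays $a^\circ$. Since $\alpha<1$ and there are finitely many possible target sequences up to $T$, the reference rows almost surely have no ties up to $T$.

We claim that, for each $t\le T$, the fraction of refined states where the true and reference greedy profiles have differed by time $t$ tends to zero in probability as $m\to\infty$. At $t=0$ they coincide. Assume the claim at time $t$. By the law of large numbers, (10) holds at all times up to $t$ with a $\zeta$ that tends to zero in probability. At a state where the profiles have agreed so far, the true and reference rows at time $t+1$ therefore differ by a constant plus an error of at most $\zeta$. Their greedy actions agree unless the two largest reference entries are within $2\zeta$ of each other. Ties have probability zero, so the fraction of such states tends to zero. This proves the claim.

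*Step 3: absorption.* With probability tending to one, at time $T$ and for every $s$, at most a fraction $\delta\theta/4$ of the labels have a greedy profile other than $a^\circ$. While this condition holds, (10) applies with $\zeta=\delta\theta/4$ and $\varphi$ concentrated on $a^\circ$. Every gap of at least $\theta$ in $\bar u$ then gives a gap of at least $\delta\theta/2$ in the true targets.

In particular, a refined state that plays $a^\circ$ continues to do so, and the condition persists forever. The elimination argument of Step 2 now applies to the true process at every refined state. Hence $g^t=g^\circ$ for all large $t$. Dominated convergence removes the conditioning on the update times. ∎
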